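# Hiding driver pathways in cancer: how many of their genes must be sequenced?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** In the D=P model of Vandin, Upfal and Raphael, every patient has a mutation in a pathway of $k$ genes, yet each of these genes is mutated with the passenger probability $q$. No single gene reveals the pathway, but any two of its genes do. We ask how much of a pathway must be sequenced before it leaves any trace, when full coverage and the mutation frequencies are kept but the dependence inside the pathway is arbitrary.

**Results:** Call a set of pathway genes *blind* if its mutations are distributed exactly as independent passengers. Fix $\varepsilon>0$, let $\lambda=qk$ lie between $1+\varepsilon$ and $(\frac14-\varepsilon)\ln k$, and sequence each gene independently with probability $p$. As $k\to\infty$, the largest possible probability that the sequenced set is blind is $\exp(-\tau(\lambda)kp^2)+o(1)$. The explicit function $\tau$ comes from Turán's theorem and equals $1/\lambda$ for $\lambda\ge2$. For gene-specific probabilities of at most $1/2$, we also show that the largest $t$ for which *all* sets of $t$ genes can be blind is $2\lambda-\Theta(\gamma^{1/3})+O(1)$. Here $\lambda$ and $\gamma$ are the mean and third cumulant of the number of mutated pathway genes under independence.

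**Conclusions:** For fixed $\lambda>1$ and large $k$, a bounded number of well-chosen genes always reveals a pathway. In the worst case, order $\sqrt k$ randomly chosen pathway genes are needed.

**Keywords:** Cancer, Driver pathways, Gene panels, Limited independence, Generative models

## Background

A driver pathway is expected to show two patterns in somatic mutation data. Every patient has a mutation in it (*coverage*), and few patients have more than one (*exclusivity*) [1,2]. To test the limits of pathway discovery, Vandin, Upfal and Raphael [1] introduced the D=P model, in which pathway genes are mutated no more often than passengers. They describe it as a worst case, and it defeats every single gene test. However, any two pathway genes have covariance $-((1-q)/(k-1))^2$ in this model. Two sequenced pathway genes are therefore enough, given enough patients.

The real data analyzed in [1] come from studies that assayed only a panel of genes, and the authors caution that their assumptions may fail for this reason. Coverage is a property of the whole pathway, and a panel may contain just a part of it. How large must that part be before coverage forces any visible effect?

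Later work on sample complexity counts patients rather than sequenced genes [3]. We know of no earlier treatment of random panels.

Hiding from *all* sets of $t$ genes is a question about $t$-wise independent events. For equal probabilities $q\le 1/2$, Benjamini, Gurel-Gurevich and Peled [4, Theorem 27] showed that the largest such $t$ is at most $2qk$. They also showed that it is $\Omega(qk/\log(1/q))$ when $1/q$ is a prime power. The case $t=2$ is solved in [5]. The limit $q\to0$ with $\lambda=qk$ fixed is a model problem from Selberg's sieve theory [6]. In that limit Brady [7] placed the gap $2\lambda-t$ between the orders $\lambda^{1/3}$ and $\lambda^{1/2}$.

### Our contribution

We first construct pathways that are invisible to every set taking at most one gene from each block of a partition (Theorem 1). For any fixed $\lambda>1$, such a pathway can have exactly one mutation in 99% of patients, while a random set of $o(\sqrt k)$ of its genes is blind with probability tending to 1.

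Our main result is that the best of these constructions is asymptotically optimal among all distributions, including the constant in the exponent (Theorem 2). This holds for equal mutation probabilities with $1+\varepsilon\le\lambda\le(\frac14-\varepsilon)\ln k$. The proof reduces arbitrary dependence to a graph on the genes, and shows that coverage forces every vertex cover of this graph to have about $1/q$ genes or more.

We then treat hiding from all sets of a given size, for arbitrary gene-specific probabilities of at most $1/2$ (Theorem 3). This removes the logarithm and the prime power condition of [4], and gives the leading constant and the order of the second term.

## Methods

### Models with arbitrary dependence inside the pathway

As in [1], the data form an $m\times n$ binary matrix with independent rows, one per patient. The pathway $\mathcal D$ has $k$ genes. Genes outside $\mathcal D$ mutate independently of each other and of $\mathcal D$.

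Let $x\subseteq\mathcal D$ be the set of pathway genes mutated in one patient, and let $x_g$ indicate that $g\in x$. Gene $g$ has passenger probability $q_g\in(0,1)$, and $\lambda=\sum_{g\in\mathcal D}q_g$. We write $P$ for the law of $x$ when the genes mutate independently with these probabilities.

A *pathway law* is a distribution $\mu$ of $x$ with
$$\mu(\emptyset)=0,\qquad \mathbf E_\mu[x_g]=q_g\quad\text{for all } g\in\mathcal D.$$
One mutation in each patient may be designated as the driver. Pathway laws exist exactly when $\lambda\ge1$, which we assume. The D=P model is one of them.

A set $S\subseteq\mathcal D$ is *blind* if $x\cap S$ has the same law under $\mu$ and $P$. Single genes are blind, and so are subsets of blind sets. If a panel meets $\mathcal D$ in a blind set, the observed matrix has the same distribution as a matrix with no pathway, for every $m$.

## Results

### Hiding a pathway in blocks

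In this section and the next, $q_g=q$ for all $g$.

**Theorem 1.** *Partition $\mathcal D$ into $b\le k+1-1/q$ blocks. There is a pathway law under which every set with at most one gene per block is blind, and a patient has exactly one mutation in $\mathcal D$ with probability at least $1-bq$.*

*Proof.* Let $\nu$ be the law in which each block, independently, is wholly mutated with probability $q$ and is otherwise unmutated. Write $\delta_S$ for the point mass at $S$. For each block $B$ put
$$\eta_B=\sum_{g\in B}\delta_{\{g\}}-\delta_B-(|B|-1)\delta_\emptyset,
\qquad\text{and let}\qquad
\mu=\nu+\frac{(1-q)^b}{k-b}\sum_B\eta_B .$$
Since $\sum_B(|B|-1)=k-b$, we have $\mu(\emptyset)=0$. The only other sets that lose mass are the blocks. Their mass stays nonnegative, because the bound on $b$ gives $q(1-q)^{b-1}\ge(1-q)^b/(k-b)$.

Each $\eta_B$ is supported on subsets of $B$ and has total mass zero. It also gives total mass zero to the sets containing any fixed gene. Its marginal on a set with at most one gene of $B$ therefore vanishes. On a set with at most one gene per block, $\mu$ thus agrees with $\nu$, and hence with $P$.

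Finally, $\mu(|x|\ge2)\le\nu(x\neq\emptyset)\le bq$. □

For $b=1$ the hypothesis is $q\ge1/k$, the condition under which the D=P model exists.

For fixed $\lambda>1$, we may take $b$ to be a small constant multiple of $k$, with blocks of bounded size. Then as large a fraction of patients as we wish has exactly one mutation. Only $O(k)$ pairs of genes share a block, so a random set of $o(\sqrt k)$ genes is blind with probability $1-o(1)$.

### Hiding a pathway from a random panel

Let $T\subseteq\mathcal D$ contain each gene independently with probability $p$. Define
$$\tau(\lambda)=\max_{r=1,2,\dots}\left\{r-\Big(1-\frac1\lambda\Big)\frac{r(r+1)}2\right\}.$$
The maximum is attained at $r=\lfloor\lambda/(\lambda-1)\rfloor$. Thus $\tau=1/\lambda$ for $\lambda\ge2$, and $\tau=3/\lambda-1$ for $3/2\le\lambda\le2$. In all cases $\tau\ge1/\lambda$.

**Theorem 2.** *Fix $\varepsilon>0$ and let $q=\lambda/k$. As $k\to\infty$, uniformly for $1+\varepsilon\le\lambda\le(\frac14-\varepsilon)\ln k$ and $0\le p\le1$,*
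$$\max_\mu\Pr[T\text{ is blind}]=\exp\big(-\tau(\lambda)kp^2\big)+o(1),$$
*where the maximum is over all pathway laws.*

We use three known results.

* **Robust sunflower lemma** ([9,10]; see [11] for this form). There is an absolute constant $C$ with the following property. Let $0<p,\delta\le\frac12$, and let $\mathcal E$ be a family of more than $(Cp^{-1}\ln(r/\delta))^r$ sets of size $r$. Then some proper subset $Y$ of a member satisfies $\Pr[T\cup Y\text{ contains a member of }\mathcal E]\ge1-\delta$.
* **Turán's theorem** [12]. A graph on $k$ vertices with independence number at most $b\le k$ has at least $\max_{r\ge1}\{rk-br(r+1)/2\}$ edges. Equality holds for $b$ disjoint cliques whose sizes differ by at most one.
* **Janson's inequality** [12]. If a graph on $\mathcal D$ has $e$ edges and maximum degree at most $d$, then $T$ spans no edge with probability at most $\exp(-ep^2+edp^3)$.

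Both the maximum and the exponential in Theorem 2 are nonincreasing in $p$. It is therefore enough to consider an arbitrary sequence $\lambda=\lambda(k)$ in the given range, with $a=\tau kp^2$ a fixed positive number. Then
$$p=k^{-1/2+o(1)},\qquad q=k^{-1+o(1)}.$$
We keep these assumptions for the rest of the section, fix a pathway law $\mu$, and set $R=\lceil2\ln k\rceil$.

The first step enlarges the family of non-blind sets slightly, so that it has few small minimal members. This is the closure operation used for monotone circuits in [8,11].

**Lemma 1.** *There is a family $\mathcal F$, closed under supersets and containing every non-blind set, such that:*

1. *$\Pr[T\text{ is blind}]\le\Pr[T\notin\mathcal F]+o(1)$;*
2. *for $1\le r\le R$, the family $\mathcal E_r$ of minimal members of $\mathcal F$ of size $r$ has at most $K^r$ members, where $K=k^{1/2+o(1)}$.*

*Proof.* Let $\delta=k^{-R}$, and start with the non-blind sets. While some $Y\notin\mathcal F$ has $|Y|<R$ and $\Pr[T\cup Y\notin\mathcal F]\le\delta$, add $Y$ and its supersets to $\mathcal F$.

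Each step raises $\Pr[T\in\mathcal F]$ by at most $\delta$, and there are at most $(k+1)^{R-1}$ steps. This proves the first claim.

Put $K=Cp^{-1}\ln(R/\delta)$. If $|\mathcal E_r|>K^r$ at the end, the sunflower lemma gives a proper subset $Y$ of a minimal member with $\Pr[T\cup Y\notin\mathcal F]\le\delta$. Since $Y\notin\mathcal F$, the process would not have stopped. □

If $\emptyset\in\mathcal F$, then $T$ is blind with probability $o(1)$. Assume from now on that $\emptyset\notin\mathcal F$.

Regard $\mathcal E_2$ as a graph. Discard the genes in $\mathcal E_1$ and the genes of degree greater than $k^{1/3}$. At most $K+2K^2k^{-1/3}=k^{2/3+o(1)}$ genes are discarded. Let $\mathcal D'$ be the remaining set, and let $G$ be the graph induced on it.

**Lemma 2.** *Every independent set $I$ of $G$ satisfies $|\mathcal D'\setminus I|\ge(1-o(1))/q$.*

*Proof.* Call a set *rare* if it contains at least $r-1$ genes of some member of $\mathcal E_r$, for some $3\le r\le R$. Then
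$$\sum_{S\text{ rare}}q^{|S|}\le(1+q)^k\sum_{r\ge3}rK^rq^{r-1}\le e^\lambda k^{-1/2+o(1)}\le k^{-1/4-\varepsilon+o(1)}.\tag{1}$$

We need the following observation.

(∗) *If $S\subseteq\mathcal D'$ spans no edge of $G$, has at most $R$ genes, and is obtained by adding one gene to a set that is not rare, then $S$ is blind.*

Indeed, otherwise $S$ contains a minimal member of $\mathcal F$. That member has size at least 3, so removing any one gene from $S$ leaves a rare set.

Order the genes. For $g\in I$, let $U_g$ be the genes of $I$ that precede $g$. For $g\in\mathcal D'\setminus I$, let $U_g$ be the genes of $I$ not adjacent to $g$. In both cases $U_g\cup\{g\}$ spans no edge.

Write $[S;U]$ for the indicator that $x\supseteq S$ and $x\cap U=\emptyset$. If $x$ meets $\mathcal D'$, then $[\{g\};U_g]=1$ for some $g$: take the first gene of $x\cap I$, or any gene of $x\cap\mathcal D'$ if $x\cap I$ is empty. Under $\mu$ the set $x$ is never empty, and it contains a discarded gene with probability at most $k^{-1/3+o(1)}$. Hence
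$$\sum_{g\in\mathcal D'}\mathbf E_\mu[\{g\};U_g]\ge1-o(k^{-1/4}).\tag{2}$$

We compare this sum with its value under $P$, using a truncated inclusion-exclusion as in Brun's sieve. If $U_{<h}$ denotes the genes of $U$ that precede $h$, then
$$[S;U]=[S;\emptyset]-\sum_{h\in U}[S\cup\{h\};U_{<h}].$$
Start from $[\{g\};U_g]$ and apply this identity recursively to the terms in the sum. Stop at a term $[S;U]$ when $S$ is rare or $|S|=R$.

By (∗), every set $S$ that occurs is blind. Each term $[S;\emptyset]$ therefore has the same expectation under $\mu$ and $P$. Each stopped term has expectation in $[0,q^{|S|}]$ under both laws.

Genes are added in decreasing order, so a set $S$ occurs at most once for each starting gene $g\in S$. By (1), replacing $\mu$ with $P$ changes the sum in (2) by at most
$$R\Big(\sum_{S\text{ rare}}q^{|S|}+\frac{\lambda^R}{R!}\Big)=o(k^{-1/4}).$$

Under $P$, the terms with $g\in I$ add up to $1-(1-q)^{|I|}$. Each other term is at most $q(1-q)^{|I|-k^{1/3}}$. It follows that
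$$(1-q)^{|I|}\Big(1-(1+o(1))\,q\,|\mathcal D'\setminus I|\Big)\le o(k^{-1/4}).$$
For large $k$ we have $(1-q)^{|I|}\ge(1-q)^k\ge k^{-1/4}$, which proves the lemma. □

*Proof of Theorem 2.* Add the discarded genes to $G$ as isolated vertices. By Lemma 2, the resulting graph has independence number at most $k-(1-o(1))k/\lambda$. Apply Turán's theorem with $r=\lfloor\lambda/(\lambda-1)\rfloor$, which is bounded in terms of $\varepsilon$. The graph has at least $\tau k-o(k/\lambda)=(1-o(1))\tau k$ edges.

If $T\notin\mathcal F$, then $T$ spans none of these edges. Since $k^{1/3}p\to0$, Janson's inequality and Lemma 1 give $\Pr[T\text{ is blind}]\le e^{-a}+o(1)$.

For the reverse inequality, apply Theorem 1 with $b=\lfloor k+1-1/q\rfloor$ blocks whose sizes differ by at most one. The blocks have bounded size and together contain $\tau k+O(1)$ pairs. The probability that $T$ takes at most one gene from each block is
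$$\prod_B\Big(1-\tbinom{|B|}{2}p^2(1+O(p))\Big)=e^{-a}+o(1).\qquad□$$

A logarithmic upper limit on $\lambda$ is necessary. Let $\lambda=(\frac12+\varepsilon)\ln k$ with $0<\varepsilon<\frac12$. Set aside $j=\lceil k^{1/2-\varepsilon}\rceil$ genes and let the rest mutate independently. For large $k$ we have $jq\ge(1-q)^{k-j}$, so the $j$ genes can cover all the remaining patients while having frequency $q$. A panel with $p=k^{-1/2+o(1)}$ misses them, and is blind, with probability $1-o(1)$.

### Hiding a pathway from every small panel

We now allow gene-specific probabilities $0<q_g\le\frac12$. Let $t^*$ be the largest $t$ for which some pathway law makes every set of at most $t$ genes blind. Equivalently, $\mathbf E_\mu$ and $\mathbf E_P$ agree on all polynomials of degree at most $t$ in the variables $x_g$. Put
$$v_g=q_g(1-q_g),\qquad\gamma_g=v_g(1-2q_g),\qquad V=\sum_gv_g,\qquad\gamma=\sum_g\gamma_g .$$

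**Theorem 3.** *There is an absolute constant $c>0$ such that, whenever all $q_g\le\frac12$ and $\lambda\ge1$,*
$$2\lambda-4\gamma^{1/3}-3\ \le\ t^*\ \le\ 2\lambda-c\gamma^{1/3}+1 .$$

For equal probabilities, $\gamma=\lambda(1-q)(1-2q)$. The cube-root term thus disappears at $q=\frac12$, where the uniform law on sets of odd size gives $t^*=k-1$.

Both bounds depend on the odd function $\theta_g(s)=\arg(1-q_g+q_ge^{is})$, for $|s|<\pi$. Differentiation gives
$$q_g-\theta_g'(s)=\frac{\gamma_g(1-\cos s)}{1-2v_g(1-\cos s)}.\tag{3}$$

**Lemma 3.** *Let all $q_g<\frac12$ and let $t\ge1$ be an integer. If $2\sum_g\theta_g(u)\ge tu+\pi$ for some $0<u<\pi$, then $t^*\ge t$.*

*Proof.* For $|\zeta|=1$ define
$$\phi(\zeta)=\prod_g(1-q_g-q_g\zeta),\qquad h_\zeta(x)=\prod_{g\in x}\frac{(1-q_g)\zeta-q_g}{1-q_g-q_g\zeta}.$$
Then $|h_\zeta(x)|=1$ and $h_\zeta(\emptyset)=1$. Computing one gene at a time,
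$$\mathbf E_P\Big[h_\zeta\prod_{g\in S}x_g\Big]=\frac1{\phi(\zeta)}\prod_{g\in S}q_g\big((1-q_g)\zeta-q_g\big)\prod_{g\notin S}(1-2q_g).$$
The numerator has degree $|S|$ in $\zeta$. Suppose that a probability measure $\sigma$ on the unit circle satisfies $\int\zeta^j\phi(\zeta)^{-1}d\sigma=0$ for $0\le j\le t$. Then $\mu=(1-\operatorname{Re}\int h_\zeta\,d\sigma)P$ is the required law.

If there is no such $\sigma$, the origin lies outside the convex hull of the compact curve $(\zeta^j/\phi(\zeta))_{j=0}^t$. A separating hyperplane gives a complex polynomial $f$ of degree at most $t$ with $\operatorname{Re}(f/\phi)>0$ on the circle.

Since $\phi$ has no zeros in the closed unit disk, this inequality holds throughout the disk. Every zero $z$ of $f$ therefore has $|z|>1$, and so $\operatorname{Re}\frac{\zeta}{\zeta-z}<\frac12$ on the circle. Summing over the zeros shows that $\arg f(-e^{is})$ has derivative at most $t/2$.

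As $s$ runs from $-u$ to $u$, the argument of $(f/\phi)(-e^{is})$ thus changes by at most $tu-2\sum_g\theta_g(u)\le-\pi$. This is impossible for a curve in the open right half-plane. □

*Proof of the lower bound in Theorem 3.* The right side of (3) is at most $2\gamma_g\tan^2(s/2)$. For $0<u\le\pi/2$ this gives
$$\sum_g\theta_g(u)\ge\lambda u-\gamma\big(4\tan(u/2)-2u\big)\ge\lambda u-\tfrac29\gamma u^3 .$$
So Lemma 3 applies if $2\lambda-t\ge\pi/u+\frac49\gamma u^2$. With $u=\min\{\pi/2,\frac32\gamma^{-1/3}\}$, this holds for every $t<2\lambda-4\gamma^{1/3}-2$. The last inequality is strict, so probabilities equal to $\frac12$ are covered by taking a limit of laws. □

For the upper bound we use Selberg's lower bound sieve [6]. The idea of gaining a cube root from the integrality of the count is Brady's [7].

The functions $\chi_S=\prod_{g\in S}(q_g-x_g)/\sqrt{v_g}$ are orthonormal under $P$. For $\alpha:\mathbb Z\to\mathbb C$ put
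$$\Phi_\alpha=\sum_S\alpha(|S|)\sqrt{P(S)}\,\chi_S .$$
If $N$ has the law of $|x|$ under $P$, then $\mathbf E_P|\Phi_\alpha|^2=\mathbf E|\alpha(N)|^2$.

**Lemma 4.** *If $\alpha(j)=\max\{d-j,0\}$ for a real $d>0$, then*
$$\mathbf E_P\big[(|x|-1)\Phi_\alpha^2\big]\le(\lambda-d)\,\mathbf E[\alpha(N)].$$
*In particular, $t^*\le2\lfloor\lambda\rfloor$.*

*Proof.* Setting $x_g=1$ and using orthonormality gives
$$\mathbf E_P[x_g\Phi_\alpha^2]=q_g\sum_{S\not\ni g}P(S)\big(\alpha(|S|)-\alpha(|S|+1)\big)^2 .$$
The differences lie in $[0,1]$, so dropping the square gives an upper bound. Since $q_gP(S)=(1-q_g)P(S\cup\{g\})$ for $g\notin S$, this bound equals $\mathbf E_P[\alpha(|x|)(q_g-x_g)]$. Sum over $g$ and subtract $\mathbf E[\alpha(N)^2]=\mathbf E[\alpha(N)(d-N)]$.

For the last claim take $\lambda<d<\lfloor\lambda\rfloor+1$. The polynomial $(|x|-1)\Phi_\alpha^2$ has degree at most $2\lfloor\lambda\rfloor+1$. It has negative mean under $P$, but is nonnegative whenever $x\ne\emptyset$. □

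*Proof of the upper bound in Theorem 3.* By Lemma 4, bounded values of $\gamma$ are handled by decreasing $c$. It suffices to rule out a sequence of instances with $\gamma\to\infty$ and $2\lambda-t^*=o(\gamma^{1/3})$. Limits below refer to this sequence, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. Note that $V\ge\gamma$.

Let $\mu$ attain $t^*$. Put $d=\lfloor t^*/2\rfloor$ and $\Delta=\lambda-d$, so that $0\le\Delta=o(\gamma^{1/3})$. Let $F$ be the polynomial $\Phi_\alpha$ of Lemma 4. It has degree at most $d-1$, and $\alpha(N)\le|N-\lambda|$. Hence
$$\mathbf E_\mu\big[(|x|-1)F^2\big]\le\Delta\sqrt V.\tag{4}$$
We show that the left side is $\gtrsim\gamma^{1/3}\sqrt V$.

Let $\Psi_s$ be $\Phi_\alpha$ for $\alpha(j)=e^{ijs}$. It factors as
$$\sqrt{P(x)}\,\Psi_s(x)=\prod_{g\in x}\sqrt{v_g}\,(1-e^{is})\prod_{g\notin x}(1-q_g+q_ge^{is}).\tag{5}$$
Thus $Q_s=P|\Psi_s|^2$ is the product law with probabilities $v_gy(s)$, where $y(s)=4\sin^2(s/2)$. Define
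$$\Lambda(x)=\max_s|\Psi_s(x)|^2,\qquad\kappa(x)=\sum_{g\in x}(1-2q_g).$$
For $s_0\in[\gamma^{-1/3},\frac32\gamma^{-1/3}]$ and $y_0=y(s_0)$, define the window
$$\mathcal W(s_0)=\Big\{x:\ \big||x|-Vy_0\big|\le C_0\sqrt{Vy_0},\ \ |\kappa(x)-\gamma y_0|\le C_0\sqrt{\gamma y_0}\Big\},$$
where $C_0$ is a large constant. Both $Vy_0$ and $\gamma y_0$ tend to infinity.

*Step 1: $\mathbf E_\mu[\Lambda\,1_{\mathcal W(s_0)}]\gtrsim1$.*

Let $\rho=\lceil\sqrt V\rceil$. Let $J$ be the Jackson kernel, the probability density on $[-\pi,\pi]$ proportional to $(\sin(\rho u/2)/\sin(u/2))^4$. It is an even trigonometric polynomial of degree $2\rho-2$, and $\int u^2J(u)\,du\lesssim1/V$ [13]. Put $\hat J(j)=\int J(u)e^{iju}du$ and
$$H=\int J(u)\,e^{-i(d-2\rho)u}\,\Psi_{s_0+u}\,du .$$
Then $|H|^2\le\Lambda$. Also $H=\Phi_\alpha$ with $\alpha(j)=e^{ijs_0}\hat J(j-d+2\rho)$, so $H$ has degree at most $d-2$.

The second moment bound gives $\hat J(j)\ge\frac12$ when $|j|$ is at most a small constant times $\sqrt V$. Since $d-2\rho=\lambda-(2+o(1))\sqrt V$, the central limit theorem for $N$ gives $\mathbf E_P|H|^2\gtrsim1$.

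Let $(Z,V_Z)$ be either $(|x|,V)$ or $(\kappa(x),\gamma)$. Under $Q_s$, the variable $Z$ has mean $V_Zy(s)$ and variance at most $V_Zy(s)$. The function $\sqrt y$ is 1-Lipschitz, so Minkowski's inequality gives
$$\big\|(Z-V_Zy_0)H\big\|_{L^2(P)}\le\int J(u)\Big[\sqrt{V_Z}\,(\sqrt{y_0}+|u|)+V_Z(2\sqrt{y_0}\,|u|+u^2)\Big]du\lesssim\sqrt{V_Zy_0}.$$
The polynomials $|H|^2$ and $(Z-V_Zy_0)^2|H|^2$ have degree at most $t^*$, so their means are the same under $\mu$. For large $C_0$, Chebyshev's inequality shows that $\mathcal W(s_0)$ carries at least half the mass of $|H|^2\mu$. This proves Step 1.

*Step 2: $F(x)^2\gtrsim\Lambda(x)/(Vy_0^2)$, uniformly for $x\in\mathcal W(s_0)$.*

Let $\ell=|x|$. Then $\ell=(1+o(1))Vy_0$, so $\ell\gtrsim V^{1/3}$ and $\ell=o(V)$. Regard (5) as a polynomial in $z=e^{is}$ and divide it by $(1-z)^2$. The coefficient of $z^{d-1}$ in the quotient is $\sqrt{P(x)}F(x)$. Since $(1-e^{is})^2=-y(s)e^{is}$,
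$$\sqrt{P(x)}\,F(x)=-\frac1\pi\int_0^\pi\frac{\sqrt{Q_s(x)}}{y(s)}\cos\Big(\omega(s)-\frac{\pi\ell}2\Big)ds,\tag{6}$$
where $\omega(s)=(\ell/2-d)s+\sum_{g\notin x}\theta_g(s)$.

In the variable $w=\ln y(s)$, the function
$$\psi(w)=\ln\sqrt{Q_s(x)}=\text{const}+\frac{\ell w}2+\frac12\sum_{g\notin x}\ln(1-v_ge^w)$$
is concave. When $y=o(1)$, we have $2\psi'=\ell-(1+o(1))Vy$ and $-2\psi''=(1+o(1))Vy$. Its maximum is therefore at a point $w_1=\ln y_0+o(1)$, where $e^{2\psi(w_1)}=P(x)\Lambda(x)$.

Put $\xi=|w-w_1|$. The drop $\psi(w_1)-\psi(w)$ is $\asymp\ell\xi^2$ for $\xi\le1$, and by concavity it is $\gtrsim\ell\xi$ for $\xi\ge1$. Consider the integral of $\sqrt{Q_s(x)}/y(s)$.

* The range $\xi\le\ell^{-1/2}$ has length $\asymp V^{-1/2}$ in $s$. It contributes $\gtrsim e^{\psi(w_1)}/(y_0\sqrt V)$.
* The range $\xi\ge\ell^{-1/4}$ contributes at most $e^{\psi(w_1)}y_0^{-1}e^{-\Omega(\sqrt\ell)}$, which is negligible in comparison.

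On the range $\xi<\ell^{-1/4}$ we have $s=(1+o(1))s_0$. By (3), $\theta_g(s)=q_gs-\gamma_gs^3(\frac16+O(s^2))$. Also $\sum_{g\in x}\gamma_g\le\kappa(x)=o(\gamma)$. Therefore
$$\omega(s)=\Big(\Delta+\frac{\kappa(x)}2\Big)s-\frac{\gamma s^3}6+o(1)=\frac{\gamma s_0^3}3+o(1).$$
The number $\gamma s_0^3/3$ lies in $[\frac13,\frac98]\subset(0,\frac\pi2)$. Because $\ell$ is an integer, the cosine in (6) is $\pm\cos\omega$ or $\pm\sin\omega$. On this range it has constant sign and absolute value at least $0.3$. This proves Step 2.

*Step 3: summing over windows.*

Put $L=V\gamma^{-2/3}$. As $s_0$ varies, $Vy_0$ runs over an interval of length $\asymp L$, while each window has width $O(\sqrt L)$ in $|x|$. There are thus $\gtrsim\sqrt L$ disjoint windows, and $|x|-1\gtrsim L$ on each of them. Since $|x|\ge1$ under $\mu$, Steps 1 and 2 give
$$\mathbf E_\mu\big[(|x|-1)F^2\big]\gtrsim\sqrt L\cdot L\cdot\frac{\gamma^{4/3}}V=\gamma^{1/3}\sqrt V .$$
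This contradicts (4), because $\Delta=o(\gamma^{1/3})$. □

### Numerical example

The simulations in [1] use $k=20$. At their value $q=0.05$ for the D=P model, we have $\lambda=1$. Every patient must then have exactly one mutation in $\mathcal D$, and no pair of genes is blind.

At $q=0.1$, Theorem 1 allows nine pairs and two single genes as blocks. The coefficient of $z^5$ in $(1+2z)^9(1+z)^2$ is 8736. So at least 56% of the 15504 sets of five pathway genes are blind.

Under this law, a patient has exactly one mutation in $\mathcal D$ with probability $\frac{20}9(0.9)^{11}\approx0.70$. In the D=P model with the same parameters, this probability is $(18/19)^{19}\approx0.36$. The better hidden pathway therefore has about twice as many patients with an exclusive mutation.

## Conclusions

With equal mutation frequencies and fixed $\lambda=qk>1$, the visibility of a pathway depends sharply on how the sequenced genes are chosen. For large $k$, some set of at most $2\lambda+1$ pathway genes always reveals it. A random panel may need order $\sqrt k$ pathway genes, and a partition into blocks of nearly equal size is asymptotically the worst case. Adding patients cannot compensate for a blind panel.

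These are worst-case results. They show what coverage and mutation frequencies imply by themselves, and we do not claim that tumors follow the extremal laws. Three questions remain open here: whether the formula of Theorem 2 holds for $\lambda$ between $\frac14\ln k$ and $\frac12\ln k$, what replaces it for gene-specific probabilities, and what constant multiplies the cube-root term in Theorem 3.

## References

1. Vandin F, Upfal E, Raphael BJ: **Finding driver pathways in cancer: models and algorithms.** *Algorithms Mol Biol* 2012, **7:**23.
2. Vandin F, Upfal E, Raphael BJ: **De novo discovery of mutated driver pathways in cancer.** *Genome Res* 2012, **22:**375–385.
3. Vandin F, Raphael BJ, Upfal E: **On the sample complexity of cancer pathways identification.** *J Comput Biol* 2016, **23:**30–41.
4. Benjamini I, Gurel-Gurevich O, Peled R: **On k-wise independent distributions and Boolean functions.** arXiv:1201.3261, 2012.
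5. Ramachandra A, Natarajan K: **Tight probability bounds with pairwise independence.** arXiv:2006.00516, 2020.
6. Selberg A: **Lectures on sieves.** In *Collected Papers, Volume II*. Springer; 1991.
7. Brady Z: **Sieves and iteration rules.** *PhD thesis*, Stanford University; 2017.
8. Rossman B: **The monotone complexity of k-clique on random graphs.** *SIAM J Comput* 2014, **43:**256–279.
9. Alweiss R, Lovett S, Wu K, Zhang J: **Improved bounds for the sunflower lemma.** *Ann Math* 2021, **194:**795–815.
10. Rao A: **Coding for sunflowers.** *Discrete Anal* 2020, Paper 2.
11. Cavalar BP, Kumar M, Rossman B: **Monotone circuit lower bounds from robust sunflowers.** *Algorithmica* 2022, **84:**3655–3685.
12. Alon N, Spencer JH: *The Probabilistic Method.* 4th edition. Wiley; 2016.
13. DeVore RA, Lorentz GG: *Constructive Approximation.* Springer; 1993.
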